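# Exact simulation of log-Gaussian Cox processes, from Matérn fields to subcritical multiplicative chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact sampler for log-Gaussian Cox processes on a cube $[0,T]^d$, $T\ge1$. It covers Matérn fields of every smoothness $\nu>0$. It also covers the log-correlated case $\nu=0$ throughout the subcritical range $\gamma^2<2d$, where the intensity is a Gaussian multiplicative chaos and has neither pointwise values nor an upper bound. For mean intensity $\rho$, the expected cost is $O(\{(1+\rho)T^d\}^{1+\varepsilon})$ for every $\varepsilon>0$, counting real operations and evaluations of fixed basis functions. The method is a particle system that runs across scales, generates the field only near its particles, and certifies when they will never change again. For any observed point pattern, it also gives a bounded, non-negative, unbiased likelihood estimate and exact posterior samples of any finite set of field coefficients. Both have finite expected cost, but we do not claim that they scale well with the size of the data.

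## 1. Introduction

### 1.1 Background

A log-Gaussian Cox process is a Poisson process whose intensity $\lambda$ is the exponential of a latent Gaussian field [19]. It is a standard model for clustered events in time and space. Simulating it by thinning [18] requires an upper bound on $\lambda$, and its likelihood contains the factor $\exp(-\int\lambda)$. Neither is available in closed form. The usual remedy is a grid or finite element approximation [19, 24], which introduces a bias.

Jin, Singh and Chopin [14] study this bias when the latent process is a linear Gaussian diffusion. In their microscopy example, the arrival rate is the exponential of an Ornstein–Uhlenbeck process. They use the Poisson estimator and replace its negative values by zero. For a Brownian state and a Lipschitz intensity, they show that the remaining bias is exponentially small in the inverse step size. No generic use of unbounded, unbiased estimates of $\int\lambda$ can avoid negative values [13].

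Existing exact methods work by bounding the intensity. One can replace the exponential by a bounded link function [1, 11], or simulate bounds on the path of a diffusion [10, 12]. Almost sure bounds can also be simulated for some other continuous Gaussian processes [7]. All of these approaches need the intensity to be a locally bounded function.

The Matérn family contains a model for which it is not a function at all. At smoothness $\nu=0$ the covariance diverges like $\gamma^2\log(1/r)$ at distance $r$. In the plane this field is the massive Gaussian free field. Its normalised exponential is Kahane's Gaussian multiplicative chaos [15, 21], a singular random measure which is non-zero exactly when $\gamma^2<2d$. For $\gamma^2\ge d$, even the number of points has infinite variance. We know of no earlier exact sampler for this Cox process at any $\gamma>0$.

### 1.2 Contributions

Our main result is an exact sampler, with almost linear expected cost, for all these Matérn models in every dimension (Theorem 7). It follows from Theorem 5, which treats subcritical fields built from independent local pieces with non-negative covariances.

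The central step is a coupling that adds one piece to the field and updates the Poisson points accordingly. Under this coupling an empty region stays empty, and an isolated point usually stays where it is. Fine scales are therefore needed only near existing points, and after finitely many scales the points stop changing. We then show how to detect exactly that this has happened.

Our second result concerns inference (Theorem 6). The likelihood is an explicit factor times the probability that a modified particle system ends up empty. In the log-correlated case with $\gamma^2\ge d$, that system has infinite expected final size. We decide whether it is empty at finite expected cost by exploring towards the data points from the outside.

Several tools are borrowed. The tilt at observed points is the Palm formula of [8]. The stopping rule uses the union sampler of [16], in the manner of record-breaking algorithms [5, 7], and comparisons use the series method [9]. The Matérn decomposition adapts [4], and the moment estimates follow standard arguments for multiplicative chaos [21]. Particle systems that remain conditionally Poisson appear in other settings in [17], as instances of intertwining [22].

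Section 2 defines the model and Section 3 constructs the particle system. Section 4 gives the exact algorithms, which Section 5 applies to Matérn fields. The longer proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Notation

The window is $D=[0,T]^d$ with $T\ge1$. Distances are in the maximum norm, and $S^r$ is the closed $r$-neighbourhood of $S$. For a function $\lambda\ge0$ and a set $S$ we write $\lambda(S)=\int_S\lambda$. The law of the Poisson process with intensity $\lambda$ is $\mathcal Po(\lambda)$. The data, if any, are a set $\mathbf x$ of $n$ distinct points of $D$.

Positive constants $c,C$ may change from line to line. They depend on $d$, on the constants $A,b,s$ below, and on auxiliary parameters fixed in the proofs. When $\mathbf x\neq\emptyset$ they may also depend on $\mathbf x$ and $T$. They never depend on the baseline intensity $f$.

### 2.2 A Cox Process Driven by a Layered Field

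Fix $A\ge1$ and $b,s>0$, and put $\sigma_k=e^{-bk}$. The field is built in *stages* $k=1,2,\dots$ under the following assumptions.

**(A1)** Stage $k$ has a partition $\mathcal P_k$ of $D$ into *boxes*. These are the non-empty intersections of $D$ with the half-open cells of a cubic lattice of spacing $\ell_k\in[\sigma_k/A,A\sigma_k]$.

**(A2)** Each $B\in\mathcal P_k$ has functions $\phi_B=(\phi_{B,h})_{h\ge1}$ on $D$ which vanish off $B$ and satisfy
$$\|\phi_{B,h}\|_\infty+\ell_k\operatorname{Lip}(\phi_{B,h})\le Ah^{-4}.$$

**(A3)** The kernels $K_B(x,y)=\sum_h\phi_{B,h}(x)\phi_{B,h}(y)$ are non-negative.

**(A4)** We have $s<2bd$, and the variances $v_k(y)=\sum_{B\in\mathcal P_k}K_B(y,y)$ satisfy
$$v_{i+1}(y)+\dots+v_k(y)\le A+s(k-i),\qquad 0\le i<k.$$

Each box carries an *atom* $\zeta_B=(\zeta_{B,h})_{h\ge1}$. Under the prior, all these coefficients are independent standard normals. An atom $\zeta$ in $B$ defines the mean-one weight
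$$W_\zeta(y)=\exp\Big\{\sum_h\zeta_h\phi_{B,h}(y)-\tfrac12K_B(y,y)\Big\}.$$
Let $\mathcal F_k$ be generated by the atoms of stages $1,\dots,k$, and let $Q_k$ be the product of their weights.

Given a measurable baseline $0\le f\le\bar f$ with $\bar f\ge1$, put
$$\lambda_k=fQ_k,\qquad m=\bar fT^d .$$
The measures $\lambda_k(y)\,dy$ form a non-negative martingale, so they converge weakly, almost surely, to a measure $M$. Our target is the Cox process with conditional law $\mathcal Po(M)$.

The likelihood, or Janossy density, of the model truncated at stage $k$ is
$$\mathcal L_k(\mathbf x)=\mathbb E\Big\{e^{-\lambda_k(D)}\prod_{x\in\mathbf x}\lambda_k(x)\Big\}.$$
We shall see that $\mathcal L=\lim_k\mathcal L_k$ exists and is a version of the exact likelihood.

### 2.3 Cost

We charge one unit for each of the following:

- a real arithmetic operation, comparison, rounding or table look-up;
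- a uniform random number, or a coin with success probability $f(y)/\bar f$;
- an evaluation of an elementary function, of the normal distribution function or its inverse, or of one $\phi_{B,h}$.

The algorithms never integrate a random function or sum an infinite series.

## 3. A Particle System Across Scales

### 3.1 Adding One Atom

Suppose the particles in a box $B$ have law $\mathcal Po(\lambda)$. We want an atom $\zeta$ with the prior law, together with particles of conditional law $\mathcal Po(\lambda W_\zeta)$. If $\zeta$ were drawn independently of the old particles, new particles could appear in any box. We avoid this by letting $\zeta$ depend on them.

By the Cameron–Martin formula, $\zeta'=\zeta+\phi_B(y)$ has density $W_\cdot(y)$ with respect to the prior. By (A3), $W_{\zeta'}=W_\zeta e^{K_B(\cdot,y)}\ge W_\zeta$.

> **Algorithm 1: Update of a box $B$ with current intensity $\lambda$**
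>
> All Poisson draws are on $B$. The subroutine $\mathrm{Void}(u)$ proposes atoms $\zeta$ from the prior until a draw from $\mathcal Po(u\lambda W_\zeta)$ is empty, and returns the last proposal.
>
> 1. Give each particle $y$ in $B$ an independent uniform mark $u\in(0,1)$.
> 2. For each $(y,u)$, in increasing order of $u$:
>    - Set $\zeta\leftarrow\mathrm{Void}(u)$ and $\zeta'\leftarrow\zeta+\phi_B(y)$.
>    - If a draw from $\mathcal Po(u\lambda(W_{\zeta'}-W_\zeta))$ is empty, stop. Return the atom $\zeta'$. The new particles are $y$ and a draw from $\mathcal Po((1-u)\lambda W_{\zeta'})$.
> 3. If no particle succeeded, return the atom $\mathrm{Void}(1)$ and no particles.

**Lemma 1.** *Let $\lambda$ be bounded and let the input have law $\mathcal Po(\lambda)$. Then the returned atom $\zeta$ has the prior law, and given $\zeta$ the returned particles have law $\mathcal Po(\lambda W_\zeta)$. An empty input always gives an empty output.*

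*Proof.* Let $P$ be the prior, $Z(\zeta)=\int_B\lambda W_\zeta$ and $V(u)=\int e^{-uZ}dP$. The output of $\mathrm{Void}(u)$ has density $e^{-uZ}/V(u)$ with respect to $P$.

Imagine performing the trial in step 2 independently for every particle. By the marking theorem and the Cameron–Martin formula, the successful triples $(y,u,\zeta')$ form a Poisson process with intensity
$$V(u)^{-1}\lambda(y)W_{\zeta'}(y)e^{-uZ(\zeta')}\,dy\,du\,P(d\zeta').$$
Its total rate at mark $u$ is $-V'(u)/V(u)$, so there is no success below $u$ with probability $V(u)$. The first success therefore has the sub-probability law
$$\lambda(y)W_{\zeta'}(y)e^{-uZ(\zeta')}\,dy\,du\,P(d\zeta').$$

Now draw $\zeta'\sim P$, then a process $\mathcal Po(\lambda W_{\zeta'})$ with uniform marks. The last display is also the joint law of $\zeta'$ and the point with the lowest mark. Given these, the other points have law $\mathcal Po((1-u)\lambda W_{\zeta'})$, as in step 2.

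Finally, step 3 is reached with probability $V(1)$. It contributes $e^{-Z(\zeta)}P(d\zeta)$, which is the required law on the event of no points. The last assertion is immediate. ∎

### 3.2 Carrying Out an Update

An atom is an infinite sequence, so we generate its coefficients on demand. Define
$$L(\zeta)=\max\{2,\ \sup_h|\zeta_h|/h\}.$$
This variable has Gaussian tails.

We first draw the finite set $\{h:|\zeta_h|>h\}$ by Poisson proposals and rejection, as in [6]. Put $a_h=-\log\Pr(|\zeta_h|\le h)\le2^{-h}$. Draw a Poisson(1) number of indices with probabilities $2^{-h}$, and keep each with probability $2^ha_h$. The set of kept indices has the required law. This draw has bounded expected cost whatever happened before, so we count it as one operation.

Given this set, the coefficients are independent truncated normals. Finitely many of them determine $L$, both for $\zeta$ and for the shifts of $\zeta$ that we use.

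By (A2), $|\log W_\zeta|\le CL(\zeta)$, and keeping $J$ terms of its series gives an error of at most $CL(\zeta)J^{-2}$. Also
$$|\log Q_k(y)-\log Q_k(y')|\le C\frac{|y-y'|}{\sigma_k}\sum_{i\le k}e^{-b(k-i)}L_i,\tag{1}$$
where $L_i$ is the largest value of $L$ among the stage-$i$ boxes containing $y$ or $y'$.

In a box $B\in\mathcal P_k$, every Poisson draw has an intensity $u\lambda_{k-1}w$ with $u\le1$ and $0\le w\le W_\zeta$, for an atom $\zeta$ at hand. Let $\Lambda_B\ge2$ be the largest $L$ among earlier boxes meeting $B$. Truncate the series to obtain a number $\tilde l$ within $1$ of $\log Q_{k-1}$ at the midpoint of $B$. For a large enough constant $C_0$, the number $q=\exp\{\tilde l+C_0(\Lambda_B+L(\zeta))\}$ satisfies
$$\sup_BQ_{k-1}W_\zeta\le q\le e^{C(\Lambda_B+L(\zeta))}\inf_BQ_{k-1}.\tag{2}$$

Run a unit-rate Poisson *clock* up to time $u\bar fq\operatorname{vol}(B)$, and give each arrival a uniform location $y\in B$. Keep this candidate if two coins succeed, with probabilities $f(y)/\bar f$ and $Q_{k-1}(y)w(y)/q$. To flip the second coin, add terms to the series until the comparison with a uniform variable is decided. A test of emptiness stops at the first kept candidate.

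### 3.3 The Whole System

Give each box an independent *seed*, containing all the marks, proposed atoms, clocks, locations, uniforms and baseline coins that its update could use. Seeds are read on demand and stored. Start from $\xi_0\sim\mathcal Po(f)$, and obtain $\xi_k$ by updating every box of $\mathcal P_k$ with $\lambda=\lambda_{k-1}$.

To handle data we also need a *pinned update*. It draws $\zeta$ from the prior, sets $\zeta'=\zeta+\sum_{x\in\mathbf x}\phi_B(x)$, and replaces the particles in $B$ by a draw from $\mathcal Po(\lambda W_{\zeta'})$.

For $j\in\{1,2,\dots,\infty\}$, *system $j$* uses the pinned update in boxes of stages at most $j$ that contain a data point. It uses Algorithm 1 in all other boxes. All systems share $\xi_0$ and the seeds, and they coincide when $\mathbf x=\emptyset$.

The points of $\xi_k\cup\mathbf x$ are the *centres* at stage $k$. Put
$$r_k=2A\sum_{i>k}\sigma_i,\qquad\text{so that}\qquad r_k+2\ell_k\le r_{k-1}.$$
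A box of $\mathcal P_k$ is *active* if it meets $(\xi_{k-1}\cup\mathbf x)^{r_k+\ell_k}$. There are at most $C$ active boxes per centre.

**Lemma 2.**

*(a) In each system the atoms are independent. They have the prior law, apart from the shifts in pinned boxes. Given $\mathcal F_k$, the law of $\xi_k$ is $\mathcal Po(\lambda_k)$.*

*(b) The particles can be computed by updating only the active boxes.*

*(c) If $j<j'$, systems $j$ and $j'$ always have the same particles outside $\mathbf x^{r_j}$.*

*(d) Let $B\in\mathcal P_k$. Changing the seed of $B$ and the particles of $\xi_{k-1}$ in $B^{r_{k-1}}$ never affects particles outside $B^{2r_{k-1}}$.*

*Proof.* Part (a) follows by induction from Lemma 1 and the independence of Poisson processes on disjoint boxes.

For (b), let $U_k=(\xi_k\cup\mathbf x)^{r_k}$. Every particle of $\xi_k$ is within $\ell_k$ of a previous centre. Hence $U_k\subset U_{k-1}$, every stage-$k$ box meeting $U_k$ is active, and every active box of stage $k$ lies in $U_{k-1}$. So all earlier boxes meeting an active box were themselves active. Inactive boxes contain no particles before or after their update.

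An update uses only its seed, its particles and the atoms of earlier boxes meeting it. Thus stage $i$ can spread a discrepancy in particles or atoms by at most $\ell_i$. Since $\sum_{i>k}\ell_i\le r_k/2$, parts (c) and (d) follow. ∎

For $B\in\mathcal P_k$, let $c_B$ be the cost of its update, $n_B$ its number of input particles, and $\bar\mu_B=\bar fQ_{k-1}(B)$. Let $\Lambda_k\ge2$ be the largest $L$ over all atoms of stages at most $k$.

**Lemma 3.** *With $H_k=C(k+\log\bar f)^2e^{C\Lambda_{k-1}}$, we have*
$$\mathbb E(c_B\mid\mathcal F_{k-1})\le H_k(1+\bar\mu_B).$$
*On the event $\bar\mu_B\le1$, we also have*
$$\mathbb E(c_B^{3/2}\mid\mathcal F_{k-1},\xi_{k-1})^{2/3}\le H_k(1+n_B)^2.$$

*Proof.* See Appendix A. ∎

## 4. Removing the Truncation Error

### 4.1 Certifying That the Particles Are Final

Stopping at a fixed stage would leave a bias. We instead list rare events, called *alarms*, one of which must occur if well-separated particles are ever to change.

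Let $\zeta_B^\circ$ be the first proposed atom in the seed of $B$. Let $E_{B,1},E_{B,2},E_{B,3}$ be the first arrival times of its first three clocks. Write $B_i(y)$ for the stage-$i$ box containing $y$, and $\mathcal B_i(y)$ for the stage-$i$ boxes meeting $\{y\}^{r_i+\ell_i}$.

Fix small $\eta,\delta>0$. The alarms of a centre $y$ at stage $k$ are the following events, for $i>k$ and $B\in\mathcal B_i(y)$:

- $|\zeta^\circ_{B,h}|>\delta ih$, where $h\ge1$. This alarm has *rank* $\max(i,h)$.
- $E_{B,a}<e^{-\delta i}$, where $a\in\{1,2,3\}$. This alarm has rank $i$.
- $\sum_{l=k+1}^i\sum_{h\le i}\zeta^\circ_{B_l(y),h}\,\phi_{B_l(y),h}(y)>\delta i$. This alarm has rank $i$.

Each alarm has an explicit probability, and we can sample its finitely many variables conditionally on it. Gaussian tail bounds and (A4) show that the rank-$t$ alarms of one centre have total probability at most
$$\pi_t=C_\delta e^{-c_\delta t}.$$

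Let $N$ be the number of centres. The state at stage $k$ is *good* if $k$ is at least a constant $k_0$ and:

1. the centres are more than $2r_k$ apart;
2. every active box so far has $L\le\delta k$;
3. at each centre, a truncation of $\log\{\bar f\sigma_k^dQ_k(y)\}$ with error at most $1$ is at most $-2\eta k$;
4. $N\sum_{t>k}\pi_t\le1$.

**Lemma 4.** *The constants $\eta,\delta,k_0$ can be chosen so that the following hold.*

*(a) In any system, if the state at stage $k$ is good and none of its alarms occurs, then $\xi_i=\xi_k$ for all $i\ge k$.*

*(b) There is a random integer $k^*$ with*
$$\Pr(k^*\ge k)\le Cm^2e^{-ck}$$
*such that, in every system, all states from stage $k^*$ onwards are good, and no alarm of rank at least $k^*$ occurs for any centre at any stage.*

*Proof.* See Appendix C. ∎

Order the alarms of the current state by rank, breaking ties in a fixed way.

> **Algorithm 2: Certification at stage $k$**
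>
> 1. If the state is not good, or a seed of a later stage has been read, return *failure*.
> 2. Select at most one alarm, choosing each alarm $F$ with probability $\Pr(F)$. If none is selected, return *success*.
> 3. Conditionally on $F$, draw all variables involved in alarms of rank at most that of $F$.
> 4. If no alarm preceding $F$ occurs, store these values in the seeds and return *failure*. Otherwise discard them and return *success*.

For step 2, choose a centre and a rank $t$ with probability $\pi_t$ each. Then choose one of the corresponding alarms with probability $\Pr(F)/\pi_t$.

Step 4 stores $F$ and values in a set $S$ with probability
$$\Pr(F\text{ is the first alarm to occur, and the values lie in }S).$$
The remaining probability is that of no alarm. So steps 2–4 are equivalent in law to inspecting the true seeds for their first alarm. After a failure, the unread variables keep their original independent laws. After a success, our algorithms halt.

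The alarms up to rank $t$ can be checked in $CNt^3$ operations. By condition 4, one call has conditional expected cost at most $C(1+N)k^3$.

### 4.2 Exact Simulation

> **Algorithm 3: Exact simulation ($\mathbf x=\emptyset$)**
>
> 1. Draw $\xi_0\sim\mathcal Po(f)$ by thinning.
> 2. For $k=1,2,\dots$, update the active boxes of stage $k$ and call Algorithm 2. On success, return $\xi_k$.

**Theorem 5.** *Assume (A1)–(A4). Algorithm 3 returns an exact sample of the Cox process driven by $M$. For every $\varepsilon>0$, its expected cost is at most $C_\varepsilon m^{1+\varepsilon}$. At finite expected cost, it can also return any prescribed finite set of coefficients $\zeta_{B,h}$ with the correct joint law.*

*Proof.* A failed certification reads seeds only up to the rank of an alarm that occurs, and that rank is below $k^*$. The algorithm therefore halts by stage $k^*$. By Lemma 4(a), it returns the eventual value $\xi_\infty$ of $\xi_k$.

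Let $\Psi$ be bounded and $\mathcal F_i$-measurable, and let $g\ge0$ be continuous. For $k\ge i$, Lemma 2(a) gives
$$\mathbb E\big\{\Psi e^{-\sum_{y\in\xi_k}g(y)}\big\}=\mathbb E\big\{\Psi e^{-\int(1-e^{-g})\lambda_k}\big\}.$$
Letting $k\to\infty$ shows that $\xi_\infty$ has law $\mathcal Po(M)$ given all the atoms.

The cost bound is proved in Appendix D. To return coefficients from stages at most $k_1$, take $k_0\ge k_1$ and update every box of those stages. By Lemma 3, the expected cost remains finite. ∎

### 4.3 Likelihood Estimation and Posterior Sampling

Define
$$\rho^{(n)}(\mathbf x)=\prod_{x\in\mathbf x}f(x)\ \exp\Big\{\sum_{\{x,x'\}\subset\mathbf x}\ \sum_BK_B(x,x')\Big\},$$
where the first sum is over pairs of distinct points and the second is over boxes of all stages.

We shall see that $\mathcal L(\mathbf x)/\rho^{(n)}(\mathbf x)$ is the probability that system $\infty$ ends up empty. Running that system to completion may have infinite expected cost, because the pinned atoms can create a very large mass near the data. However, a large mass at one scale is very likely to leave a permanent particle at a comparable distance. We look for such a particle before drawing the next pinned atoms.

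> **Algorithm 4: Emptiness test for data $\mathbf x$**
>
> Draw $\xi_0\sim\mathcal Po(f)$. For rounds $j=1,2,\dots$:
>
> 1. Advance system $\infty$ to stage $j$ and call Algorithm 2. On success, return $Y=\mathbb I\{\xi_j=\emptyset\}$.
> 2. Continue separately from this state in system $j$. While that system has a particle outside $\mathbf x^{r_j}$, call Algorithm 2. On success, return $Y=0$. On failure, advance system $j$ by one stage.

**Theorem 6.** *Assume (A1)–(A4) and $f\ge\underline f$ for some $\underline f\in(0,1]$. For every finite $\mathbf x\subset D$, Algorithm 4 has expected cost at most $C\bar f^2/\underline f$, and*
$$\rho^{(n)}(\mathbf x)\,\mathbb E(Y)=\mathcal L(\mathbf x)>0.$$
*Repeating it until $Y=1$ gives, at finite expected cost, an exact posterior sample of any prescribed finite set of coefficients.*

*Proof.* As before, no seed beyond stage $k^*$ is read, and any certification attempted at stage $k^*$ succeeds. So the algorithm halts. A particle certified outside $\mathbf x^{r_j}$ in step 2 is also permanent in system $\infty$, by Lemma 2(c). Hence $Y=\mathbb I\{\xi_\infty=\emptyset\}$ in system $\infty$.

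Write $\mathbb E_\infty$ for expectation in that system, and take $\Psi$ as above. For large $k$, the Cameron–Martin formula and Lemma 2(a) give
$$\mathbb E\Big\{\Psi e^{-\lambda_k(D)}\prod_{x\in\mathbf x}\lambda_k(x)\Big\}=\rho^{(n)}(\mathbf x)\,\mathbb E_\infty\big(\Psi\,\mathbb I\{\xi_k=\emptyset\}\big)\longrightarrow\rho^{(n)}(\mathbf x)\,\mathbb E_\infty(\Psi Y).$$
The left side is the Janossy density of the measure $\mathbb E(\Psi;\xi_k\in\cdot)$ in the system without data. These measures converge in total variation, because $\xi_k$ is eventually constant. The pointwise limit is therefore a density of the limiting measure.

Taking $\Psi=1$ identifies the likelihood. It is positive because $\lambda_k(D)$ is tight in system $\infty$, by (3) in Appendix B. For general $\Psi$, the display identifies the posterior as the law of the atoms given $Y=1$.

Appendix D bounds the cost of one run, and prescribed coefficients are obtained as in Theorem 5. By Wald's identity, repetition multiplies the expected cost by $1/\mathbb E(Y)$. ∎

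### 4.4 Further Comments

The estimate $\rho^{(n)}(\mathbf x)Y$ is bounded, non-negative and unbiased, so it is valid in pseudo-marginal MCMC [2]. This does not conflict with [13], since we use the law of the field and not merely unbiased estimates of its integral.

The relative variance of the estimate is $1/\mathbb E(Y)-1$, which should be expected to grow exponentially with the window. Theorem 6 thus shows that exact inference has finite expected cost, but it is not an efficient method for large data sets. Theorem 5 does not share this limitation.

## 5. Application to Matérn Fields

Fix $\nu\ge0$ and $\gamma,\kappa>0$. Let $X$ be the centred Gaussian field with covariance
$$K(x,y)=\gamma^2(\kappa r)^\nu\,\mathsf K_\nu(\kappa r),\qquad r=\|x-y\|_2,$$
where $\mathsf K_\nu$ is the modified Bessel function of the second kind.

For $\nu>0$, let $M(dy)=\rho\exp\{X(y)-K(y,y)/2\}\,dy$. The case $d=1$, $\nu=1/2$ is the exponential Ornstein–Uhlenbeck arrival rate of [14]. For $\nu=0$, let $M$ be $\rho$ times the multiplicative chaos of $X$. In the subcritical range, this measure does not depend on the martingale approximation used to construct it [15, 23].

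**Theorem 7.** *Let $d\ge1$ and $\rho>0$. Suppose that $\nu>0$, or that $\nu=0$ and $\gamma^2<2d$. Measure cost as in Section 2.3, using the basis functions of Appendix E. No baseline coin is assumed.*

*(a) The Cox process driven by $M$ on $[0,T]^d$ can be sampled exactly at expected cost at most*
$$C\{(1+\rho)T^d\}^{1+\varepsilon}$$
*for every $\varepsilon>0$, where $C$ depends only on $d,\nu,\gamma,\kappa,\varepsilon$.*

*(b) For any $n$-point set $\mathbf x\subset[0,T]^d$, one can generate at finite expected cost a variable $Y\in\{0,1\}$ such that*
$$\rho^n\exp\Big\{\sum_{\{x,x'\}\subset\mathbf x}K(x,x')\Big\}\,Y$$
*is unbiased for the likelihood. Any prescribed finite set of coefficients of $X$ in that basis can be sampled exactly from the posterior at finite expected cost.*

*Proof.* See Appendix E. ∎

The output in (a) has $\rho T^d$ points on average, so for $\rho\ge1$ the exponent is optimal up to $\varepsilon$. The range of $\gamma$ is also the natural limit. For $\nu=0$ and $\gamma^2\ge2d$, the measure $M$ is zero. At $\gamma^2=2d$ a different normalisation gives a non-zero measure, but its mass has infinite mean [20], so no sampler could list its points at finite expected cost.

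## 6. Conclusion

Discretisation error can be removed completely from Matérn log-Gaussian Cox processes, including the subcritical case in which the intensity is a singular measure. A bound on the limiting intensity is unnecessary, because the points can guide where the field is generated.

Our results are theoretical. We have not tested the algorithms numerically, treated marked observations, or obtained constants that are uniform as $\gamma^2\uparrow2d$. The main open problem is to replace the global rejection in Theorem 6 by a local procedure, so that posterior sampling also has almost linear cost.

## Appendix A. Proof of Lemma 3

Condition on $\mathcal F_{k-1}$ and put $\mu=\lambda_{k-1}(B)\le\bar\mu_B$. For a proposed atom with $L=L(\zeta)$, let $\Gamma=e^{C(\Lambda_B+L)}$ with $C$ large. Shifts change $L$ by at most a constant. Every power of $\Gamma$ has prior expectation at most $Ce^{C\Lambda_B}$, and computing $L$ has a cost with bounded moments.

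By (2), each Poisson draw has at most $\Gamma\bar\mu_B$ candidates on average. After $J$ terms of each series, which cost $CkJ$ operations, a candidate is undecided with probability at most $Ck(\Lambda_B+L)J^{-2}$. The cost of deciding it therefore has conditional $L^{3/2}$ norm at most $k^2\Gamma$. Computing $q$ also costs at most $k^2\Gamma$. This proves both bounds for a pinned update.

Now consider Algorithm 1, with $Z$ and $V$ as in Lemma 1. A particle with mark $u$ is reached with probability $V(u)$, and then uses $1/V(u)$ proposals on average. The expected number of proposals made at marks in $du$ is therefore $\mu\,du$. In the same way, step 3 contributes one proposal on average.

Within $\mathrm{Void}$, each candidate is kept with probability at least $\mu/(\Gamma\bar\mu_B)$. A test thus examines at most $\Gamma\bar\mu_B\min(1,1/\mu)$ candidates on average, and $(1+\mu)\min(1,1/\mu)\le2$.

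The other two draws in step 2 can follow only when this test is passed, which has probability $e^{-uZ}$. Since $Z\ge\mu e^{-CL}$,
$$\int_0^1\mu e^{-uZ}\,du\le\Gamma .$$
Each proposal is independent of the decision to make it. Averaging over proposals bounds the expected cost of all these operations by $Ck^2e^{C\Lambda_B}(1+\bar\mu_B)$.

Sorting costs at most $C(1+\mu)\log(2+\mu)$ on average, and $\log(2+\mu)\le C(k\Lambda_B+\log\bar f)$. This proves the first bound.

If $\bar\mu_B\le1$, Jensen's inequality gives $V(u)\ge e^{-1}$. There are at most $n_B+1$ calls to $\mathrm{Void}$, and each makes an $a$-th proposal with probability at most $(1-e^{-1})^{a-1}$. A proposal and the draws that may follow it have a cost with conditional $L^{3/2}$ norm at most $Ck^2e^{C\Lambda_B}$. Minkowski's inequality gives the second bound. ∎

## Appendix B. Moment Bounds

Suppose first that $\mathbf x\ne\emptyset$, and fix a large $i_0\ge2$. For each $i\ge i_0$ and $x\in\mathbf x$, choose two cubes $S'_{i,x},S''_{i,x}\subset D$ of side $\sigma_i$. We require them to lie within $C\sigma_i$ of $x$, more than $2r_{i-1}$ from $\mathbf x$, and more than $5r_{i-1}$ from each other.

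In system $j<\infty$, the martingale limits $\lambda_\infty(S)=\lim_k\lambda_k(S)$ exist. Put
$$\Theta_j=\min_{i_0\le i\le j,\ x\in\mathbf x}\exp\big[-\min\{\lambda_\infty(S'_{i,x}),\lambda_\infty(S''_{i,x})\}\big].$$
Set $\Theta_j=1$ if $j<i_0$ or $\mathbf x=\emptyset$. When $\mathbf x=\emptyset$, no lower bound on $f$ is needed and we read $\underline f$ as $1$ below.

**Proposition 8.** *There are $\theta\in(0,1)$ and $p>1$ such that, in every system and for every $k$,*
$$\mathbb E\big(\sigma_k^d\sup_DQ_k\big)^\theta\le CT^de^{-ck},\qquad \mathbb E\,Q_k(D)^\theta\le CT^{d\theta}.\tag{3}$$
*In system $j<\infty$, we also have*
$$\|Q_k(D)\Theta_j\|_p\le CT^d/\underline f.\tag{4}$$

*Proof.* Write $Q_{i,k}=Q_k/Q_i$. The bound (1) also holds for $Q_{i,k}$. With Jensen's inequality, it gives the following *oscillation bound* in every system: on a set of diameter $O(\sigma_k)$, the ratio $\sup Q_{i,k}/\inf Q_{i,k}$ has uniformly bounded moments of every order.

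*Step 1: positive moments under the prior.* Since $s<2bd$, we can choose $1<u<u'\le2$ with
$$u(u'-1)s/2<bd(u-1).$$
By (A4), $\|Q_{i,k}(y)\|_{u'}\le Ce^{(u'-1)s(k-i)/2}$.

Let $S\subset D$ have diameter $O(\sigma_i)$. It meets at most $Ce^{bd(k-i)}$ boxes of stage $k>i$. Hölder's inequality and the oscillation bound give, for $l\in\{k-1,k\}$,
$$\sum_{B\in\mathcal P_k,\ B\cap S\neq\emptyset}\mathbb E\big(\sigma_k^d\sup_BQ_{i,l}\big)^u\le C\sigma_i^{du}e^{-c(k-i)}.\tag{5}$$

Given $\mathcal F_{k-1}$, the increment $Q_{i,k}(S)-Q_{i,k-1}(S)$ is a sum of independent centred terms $Y_B$, one for each box. For such terms and $1\le u\le2$, the von Bahr–Esseen inequality [3] states that $\mathbb E|\sum Y_B|^u\le2\sum\mathbb E|Y_B|^u$. So the right side of (5) also bounds the $u$-th moment of the increment. Summing over stages, we obtain
$$\|Q_{i,k}(S)\|_u\le C\sigma_i^d,\qquad \big\|\sigma_k^d\sup_SQ_{i,k}\big\|_u\le C\sigma_i^de^{-c(k-i)}.\tag{6}$$
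Taking $i=0$ and covering $D$ by unit cubes proves the proposition when $\mathbf x=\emptyset$.

*Step 2: negative moments.* For a cube $S\subset D$ of side $\sigma_i$, let $Z_S=\sigma_i^{-d}\lim_kQ_{i,k}(S)$. Under the prior, (6) gives $\mathbb EZ_S=1$ and $\mathbb EZ_S^u\le C$. Hence $\Pr(Z_S\ge1/2)\ge c$.

For $l\ge1$, the cube $S$ contains at least $ce^{bdl}$ cubes $\tilde S$ of side $\sigma_{i+l}$ that are more than $A\sigma_{i+l}$ apart. Their variables $Z_{\tilde S}$ are independent, and
$$Z_S\ge e^{-bdl}\,\inf_SQ_{i,i+l}\ \max_{\tilde S}Z_{\tilde S}.$$
Lognormal moments and the oscillation bound give $\mathbb E\sup_SQ_{i,i+l}^{-q}\le C_qe^{C_ql}$ for every $q>1$. Therefore, for $a>0$,
$$\Pr\big(Z_S<\tfrac12e^{-(a+bd)l}\big)\le C_qe^{(C_q-qa)l}+\exp(-ce^{bdl}).$$
For large $a$, the right side is at most $Ce^{-(q-1)(a+bd)l}$. Since $q$ is arbitrary, $Z_S$ has uniformly bounded negative moments of every order. By (A3), pinning only increases the weights, so this remains true in each system $j<\infty$.

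*Step 3: data.* Put $J=\min(j,k)$. If $J<i_0$, pinning shifts $\log Q_k$ by a bounded amount and Step 1 applies. Otherwise, consider the following subsets of $D$ around each $x\in\mathbf x$:
$$S_{i,x}=\{\sigma_{i+1}<|y-x|\le\sigma_i\}\quad(i_0\le i<J),\qquad S_{J,x}=\{|y-x|\le\sigma_J\}.$$
Off these sets, the shift of $\log Q_k$ is bounded and Step 1 applies again.

On $S_{i,x}$ the shift of $\log Q_{i,k}$ is bounded, since only boundedly many pinned boxes of stages $i+1,\dots,k$ reach that set. Let $R_i=\sigma_i^dQ_i(x)$ and fix $p_1\in(1,u)$. By (6) and the oscillation bound,
$$Q_k(S_{i,x})\le R_iU,\qquad \sigma_k^d\sup_{S_{i,x}}Q_k\le R_iU',$$
where $\|U\|_{p_1}\le C$ and $\|U'\|_{p_1}\le Ce^{-c(k-i)}$.

The variable $\log R_i$ is Gaussian, with mean at most $C-(bd-s/2)i$ and variance at most $A+si$. Thus
$$\mathbb ER_i^{\vartheta}\le Ce^{-c_\vartheta i}\quad\text{for all sufficiently small }\vartheta>0.\tag{7}$$
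For small $\theta$, the Cauchy–Schwarz inequality and the subadditivity of $t\mapsto t^\theta$ now give (3).

For (4), the definition of $\Theta_j$ gives $\Theta_j\le\exp(-\underline fR_iZ)$. Here $Z$ is $\min(Z_{S'_{i,x}},Z_{S''_{i,x}})$ divided by the oscillation ratio of $Q_i$ on a set containing $x$ and both cubes. By Step 2, $Z$ has bounded negative moments of every order. Since $t^{1-\vartheta}e^{-t}\le1$,
$$Q_k(S_{i,x})\Theta_j\le R_i^\vartheta(\underline fZ)^{\vartheta-1}U.$$
Fix $p\in(1,p_1)$ and then take $\vartheta$ small. By Hölder's inequality and (7), the right side has $L^p$ norm at most $Ce^{-ci}/\underline f$. Summing over $i$ and $x$ proves (4). ∎

## Appendix C. Proof of Lemma 4

By (3), we can choose $\eta>0$ so that $2\eta\le bd-s/2$ and, in every system,
$$\Pr\big(\sigma_k^d\sup_DQ_k>e^{-3\eta k}\big)\le CT^de^{-ck}.\tag{8}$$

*Part (a).* We prove by induction on $i>k$ that no Poisson draw in an active box of stage $i$ has a candidate.

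By separation, each such box contains at most one centre. In the absence of candidates, it accepts its first proposal, uses at most three clocks and leaves its particles unchanged. Its atom is $\zeta_B^\circ$, possibly shifted by $\phi_B(y)$ for the centre $y$ that it contains.

Suppose this holds before stage $i$. The centres have not changed, so the active boxes of stage $i$ are those in the sets $\mathcal B_i(y)$. Goodness and the absence of alarms of the first type give $L\le\delta i+C$. This holds for all earlier active boxes, and for the first proposals at stage $i$ and their shifts.

In an alarm of the third type with index $t$, the omitted coefficients $h>t$ contribute at most $t\cdot\delta t\cdot A\sum_{h>t}h^{-3}\le C$. At a centre $y$, the shift and normalisation at stage $l$ together add at most $v_l(y)/2$. Hence
$$\log Q_{i-1}(y)\le\log Q_k(y)+\delta i+\tfrac s2(i-k)+C.$$
Goodness and the choice of $\eta$ now give $\bar f\sigma_i^dQ_{i-1}(y)\le Ce^{-2\eta i+\delta i}$.

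By (1) and (2), each clock used with the first proposal in a box of $\mathcal B_i(y)$ runs for time at most $Ce^{-2\eta i+C\delta i}$. These constants do not depend on $\delta\le1$. Choose $\delta$ small and then $k_0$ large, so that this time is below $e^{-\delta i}$ for all $i>k_0$. No alarm of the second type occurs, so there are no candidates. This completes the induction.

*Part (b).* Let $\mathcal E_t$ be the event that, in some system, either the state at stage $t$ is not good, or an alarm of rank $t$ occurs for a centre at an earlier stage. Only systems $j\le t$ matter, since the others agree with system $t$ up to stage $t$.

Fix a small $\alpha>0$. For each system and each $k\le t$, (3) and Markov's inequality give
$$\lambda_k(D)\le me^{\alpha t},\qquad \#\xi_k\le me^{2\alpha t},$$
except with probability $Ce^{-\theta\alpha t}$. We exclude these exceptional events, and that of (8) at stage $t$. The remaining causes of $\mathcal E_t$ are bounded as follows.

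- Later seeds are independent of the state at stage $k$. Its rank-$t$ alarms thus have total probability at most $(n+me^{2\alpha t})\pi_t$.
- By Lemma 2(a), the probability of a particle within $2r_t$ of another centre is at most $C(n+me^{\alpha t})\bar fe^{-3\eta t}$. The data points are separated for large $t$.
- A union bound gives $\Pr(\Lambda_t>\delta t)\le CT^de^{bdt-ct^2}$.
- Conditions 3 and 4 of goodness hold as soon as $Cme^{-ct}\le1$, provided $\alpha$ is small.

For small $\alpha$, summing over $j,k\le t$ gives $\Pr(\mathcal E_t)\le Cm^2e^{-ct}$. Take $k^*$ to be one more than the last $t$ for which $\mathcal E_t$ occurs. ∎

## Appendix D. Cost Bounds in Theorems 5 and 6

Let $c_{j,k}$ be the sum of $c_B$ over the active boxes of stage $k$ in system $j$. We may charge each certification its conditional expected cost. The whole stage then costs at most $Ck^3(1+c_{j,k})$.

If $\mathbf x\neq\emptyset$ and $j\ge i_0$, let $\mathcal V_j$ be the event that system $j$ has no particle outside $\mathbf x^{2r_{j-1}}$ at all sufficiently late stages. Otherwise let $\mathcal V_j$ be the sure event.

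Algorithm 4 reaches round $j$ only on $\mathcal V_j$. Indeed, the previous round ended with all particles of system $j-1$ inside $\mathbf x^{r_{j-1}}$. They cannot later spread beyond $\mathbf x^{2r_{j-1}}$, and Lemma 2(c) transfers this to system $j$.

The expected cost of either algorithm is therefore at most
$$Cm+C\sum_{k\ge1}\sum_{j\le k}k^3\,\mathbb E\big[(1+c_{j,k})\,\mathbb I\{\mathcal V_j,\ k^*\ge k\}\big].\tag{9}$$

Fix $j\le k$ and $\alpha>0$, and put $\Sigma_k=1+\bar fQ_{k-1}(D)$. We split according to the $\mathcal F_{k-1}$-measurable event
$$\mathcal C=\big\{\max_{B\in\mathcal P_k}\bar\mu_B\le1,\ \ \Sigma_k\le2me^{\alpha k}\big\}.$$
By (3),
$$\Pr(\mathcal C^c)\le Cme^{-ck}+Ce^{-\theta\alpha k}.\tag{10}$$

*On $\mathcal C$.* Given $\mathcal F_{k-1}$, the $n_B$ are independent Poisson variables with means at most $1$. So the sum of $(1+n_B)^2$ over active boxes has conditional $L^2$ norm at most $C\Sigma_k$. Lemma 3 and Minkowski's inequality bound the conditional $L^{3/2}$ norm of $c_{j,k}$ by $CH_k\Sigma_k$. By Hölder's inequality,
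$$\mathbb E\big[c_{j,k}\mathbb I\{\mathcal C,\ k^*\ge k\}\big]\le Cme^{\alpha k}\|H_k\|_{3/2}\Pr(k^*\ge k)^{1/3}.\tag{11}$$

*Off $\mathcal C$.* Use the first bound of Lemma 3 when $\bar\mu_B>1$, and the second otherwise. This gives
$$e_B:=\mathbb E\big(c_B\mathbb I\{B\text{ active}\}\mid\mathcal F_{k-1}\big)\le CH_k\big\{\bar\mu_B+\Pr(B\text{ active}\mid\mathcal F_{k-1})\big\}.$$
Hence $\sum_Be_B\le CH_k\Sigma_k$. We claim that
$$\mathbb E\big(c_B\mathbb I\{B\text{ active},\ \mathcal V_j\}\mid\mathcal F_{k-1}\big)\le e_B\,\mathbb E(\Theta_j\mid\mathcal F_{k-1}).\tag{12}$$

Only the case $\mathbf x\neq\emptyset$, $j\ge i_0$ needs proof. On $\mathcal V_j$, the set
$$S=D\setminus\big(\mathbf x^{2r_{j-1}}\cup B^{2r_{k-1}}\big)$$
is eventually empty of particles. By Lemma 2(a) and (d), the latter event is conditionally independent of $c_B\mathbb I\{B\text{ active}\}$ given $\mathcal F_{k-1}$. By Fatou's lemma, its conditional probability is at most $\mathbb E(e^{-\lambda_\infty(S)}\mid\mathcal F_{k-1})$.

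For $i\le j\le k$, the set $B^{2r_{k-1}}$ has diameter at most $5r_{i-1}$. So $S$ contains at least one cube from each pair $S'_{i,x},S''_{i,x}$. Thus $e^{-\lambda_\infty(S)}\le\Theta_j$, which proves (12).

Sum (12) over $B$ and apply Hölder's inequality with $1/p+2/q=1$. By (4),
$$\mathbb E\big[c_{j,k}\mathbb I\{\mathcal C^c,\ \mathcal V_j\}\big]\le C\,\mathbb E\big[H_k\Sigma_k\Theta_j\mathbb I\{\mathcal C^c\}\big]\le\frac{Cm}{\underline f}\,\|H_k\|_q\Pr(\mathcal C^c)^{1/q}.\tag{13}$$

*Summation.* The variable $\Lambda_k$ is the maximum of at most $CT^de^{bdk}$ variables with uniformly Gaussian tails. Hence $\|H_k\|_q\le C_{q,\beta}(me^k)^\beta$ for every $\beta>0$.

Take $0<\tau\le\min(1/3,1/q)$. Since probabilities are at most $1$, we may replace the exponents $1/3$ in (11) and $1/q$ in (13) by $\tau$. Insert Lemma 4(b) and (10). Choose $\alpha$ small compared with $\tau$, and then $\beta<\tau$ small compared with $\alpha\tau$. Each expectation in (9) is then at most
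$$Cm^{1+3\tau}e^{-c'k}/\underline f$$
for some $c'>0$. The series converges and $\tau$ is arbitrarily small, so both cost bounds follow. ∎

## Appendix E. Proof of Theorem 7

We give the construction for $\kappa=1$. For general $\kappa$, rescale all boxes and basis functions, which changes only the constants.

*A decomposition of the covariance.* Let $\chi\ge0$ be a non-zero, smooth, radial function on $\mathbb R^{d+1}$ supported in the Euclidean unit ball. Write its Fourier transform as $\psi(\|\cdot\|_2)$, and set
$$g_t(y)=\int_{\mathbb R}\chi(y,v)\cos(tv)\,dv,\qquad y\in\mathbb R^d.$$
Then $0\le g_t\le g_0$ for $0\le t\le1$. The Fourier transform of $g_t(\cdot/t)$ is $t^d\psi(t\sqrt{1+\|\omega\|_2^2})$, and
$$\int_0^\infty t^{2\nu+d-1}\psi\Big(t\sqrt{1+\|\omega\|_2^2}\Big)^2dt\ \propto\ (1+\|\omega\|_2^2)^{-\nu-d/2}.$$
This is the Matérn spectral density. So for some $a>0$,
$$K(x,y)=a\int_0^\infty\!\!\int_{\mathbb R^d}g_t\Big(\frac{x-w}t\Big)g_t\Big(\frac{y-w}t\Big)\,t^{2\nu-d-1}\,dw\,dt.\tag{14}$$
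When $\nu=0$, comparing logarithmic singularities gives $a\|g_0\|_{L^2}^2=\gamma^2$.

*The atoms.* Split (14) into cells indexed by $l\in\mathbb Z$ and $z\in\mathbb Z^d$, by writing
$$t=2^{-l}\tau,\qquad w=2^{-l}(z+w'),\qquad(\tau,w')\in[1/2,1]\times[0,1]^d.$$
The contribution of a cell is the $L^2(d\tau\,dw')$ inner product of $F_x$ and $F_y$, where
$$F_y(\tau,w')=\sqrt a\;t^\nu\tau^{-(d+1)/2}\,g_t\big((2^ly-z-w')/\tau\big).$$
Let $\phi_{l,z,h}(y)$ be the coefficients of $F_y$ in the orthonormal tensor Legendre basis, ordered by degree. They vanish off the box $2^{-l}(z+[-1,2)^d)$.

Each derivative of $F_y$ in the variables $(2^ly,\tau,w')$ is bounded uniformly for $l\ge0$. For $l<0$, integration by parts in the definition of $g_t$ shows that it is $O(2^{-q|l|})$ for every $q$. Legendre coefficients of smooth functions decay faster than any power, so
$$\|\phi_{l,z,h}\|_\infty+2^{-l}\operatorname{Lip}(\phi_{l,z,h})\le C_q\,h^{-q}\,2^{q\min(l,0)}\quad\text{for every }q.\tag{15}$$

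*The scales $l\ge0$.* For each $l$, the boxes with $z$ in one residue class modulo $3$ tile $\mathbb R^d$. Treat the $3^d$ classes as consecutive stages. Then (A1) holds with $b=3^{-d}\log2$. Assumption (A2) follows from (15), and (A3) from $g_t\ge0$.

The total variance at scale $l$ is
$$a\int_{2^{-l-1}}^{2^{-l}}\|g_t\|_{L^2}^2\,t^{2\nu-1}dt .$$
If $\nu>0$, these variances are summable and (A4) holds with any $s\in(0,2bd)$. If $\nu=0$, each is at most $\gamma^2\log2$. We may then take $s=b\gamma^2$, and $s<2bd$ is exactly the condition $\gamma^2<2d$.

*The scales $l<0$.* These form a smooth field $X_0$, which we absorb into the baseline
$$f=\rho\exp\{X_0-\operatorname{Var}(X_0)/2\}.$$
At each such scale, at most $CT^d$ boxes meet $D$. Arrange their coefficients in $CT^d$ Gaussian sequences, each containing at most one atom per scale, with the pairs $(|l|,h)$ listed along diagonals.

Generate these sequences as in Section 3.2, at expected cost $CT^d$. Let $L_*$ be the largest of their values of $L$. Then
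$$|\zeta_{l,z,h}|\le L_*(|l|+h)^2,\qquad \mathbb Ee^{qL_*}\le C_{q,\varepsilon}T^\varepsilon\quad\text{for all }q,\varepsilon>0.$$
By (15), we may take $\bar f=(1+\rho)e^{CL_*}$ and $\underline f=\min(1,\rho)e^{-CL_*}$.

Keeping the terms with $|l|,h\le J$ evaluates $\log f(y)$ to within $C_qL_*J^{-q}$, in $CJ^2$ operations. A baseline coin therefore has expected cost at most $CL_*$ given $X_0$. Apply Theorem 5 conditionally on $X_0$ and average to obtain (a).

For (b), also shift each coefficient of $X_0$ by $\sum_{x\in\mathbf x}\phi_{l,z,h}(x)$. This changes $L_*$ by at most a constant. By the Cameron–Martin formula, it absorbs the factor $\prod_xf(x)$ and leaves the prefactor stated in (b). Run Algorithm 4 conditionally on the shifted $X_0$, drawing a new $X_0$ at each repetition. Theorem 6 gives the required laws, and the expected cost is finite because $\mathbb E(L_*\bar f^2/\underline f)<\infty$. ∎
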